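\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Kolmogorov--Arnold superposition theorem\\ that preserves the size of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct continuous inner functions, depending only on the dimension $n$, for which every continuous function $f$ is an exact Kolmogorov--Arnold superposition whose outer function is approximated by deep ReLU networks as well as $f$ is, up to constant factors and an exponentially small term. This takes $8^n$ terms. With $\OO(n^{1+s})$ terms and a single monotone inner function, all algebraic rates below $s$ are preserved, with constants polynomial in $n$. Hence deep ReLU networks break the curse of dimensionality for a family of functions if and only if its univariate outer functions can be chosen easy to approximate. This is a converse to the approach of Montanelli and Yang.
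\end{abstract}

\section{Introduction}

Hilbert's 13th problem asks whether composition can reduce the number of variables of a function. For continuous functions, the answer came in 1957 from Arnold \cite{arnold} and Kolmogorov \cite{kolmogorov}. There are continuous \textit{inner} functions $\psi_{i,j}$, chosen once and for all, such that each continuous $f:[0,1]^n\to\R$ equals
\[
f(x_1,\ldots,x_n)=\sum_{j=0}^{2n}\phi_j\Big(\sum_{i=1}^n\psi_{i,j}(x_i)\Big)
\]
for some continuous \textit{outer} functions $\phi_j$. One outer function is enough (Lorentz \cite{lorentz}), and the inner functions may be scaled shifts of one function (Sprecher \cite{sprecher65}), Lipschitz continuous (Fridman \cite{fridman}), or generic in the sense of Baire (Kahane \cite{kahane}). Explicit versions are due to Sprecher, K\"oppen, and Braun and Griebel \cite{sprecher96,koppen,braungriebel}, and a computable one to Brattka \cite{brattka}.

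Hecht-Nielsen read the formula as a neural network in 1987 \cite{hecht}. Girosi and Poggio objected that the univariate functions in it are so irregular that they may be harder to approximate than $f$ \cite{girosi}. Montanelli and Yang \cite{my} answered with deep ReLU networks, which cope well with irregular functions of one variable. They isolated a class $K_C$ of functions whose outer functions have small networks, and deduced that its members are approximated to accuracy $\epsilon$ with $\epsilon^{-\OO(\log n)}$ weights. The later rates of Lai and Shen \cite{laishen}, and those for Kolmogorov--Arnold networks \cite{kan} (see also \cite{ni}), are conditional in the same way: they assume that the univariate functions are simple.

This leaves open which functions satisfy such an assumption. Schmidt-Hieber \cite{sh} observed that it is hard to relate $K_C$ to properties of $f$, and that it is unclear whether this route can give optimal rates. Lai and Shen \cite{laishen} list the characterization of the functions with moderate outer functions as an open problem. The closest positive results that we know give up part of the theorem. In \cite{sh}, H\"older continuity passes from $f$ to the outer function, but the inner function is discontinuous. In \cite{kurkova,song}, the superposition is approximate and changes with the accuracy. Vardi, Yehudai and Shamir \cite{vardi} simulate an arbitrary network after packing its inputs into one number, but their encoding depends on the accuracy and fails on a small set.

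In this paper, we show that, with suitable inner functions, \textit{an outer function with small networks exists precisely when $f$ has small networks}. Let $E_W(g)$ be the error of best uniform approximation of $g$ by ReLU networks with at most $W$ weights.\footnote{We ask that the Lipschitz constant of the network be at most $2^W$. This is automatic for weights in $[-1,1]$, and it does not affect the rates of H\"older continuous functions; see Proposition~\ref{prop:harmless}.} We construct fixed inner functions such that every continuous $f$ with $|f|\le1$ is an exact superposition of $8^n$ terms, with one continuous outer function $\phi$ satisfying
\[
E_{CW}(\phi)\le C\big(E_W(f)+2^{-W}\big),\qquad E_{CW}(f)\le C\big(E_W(\phi)+2^{-W}\big),\qquad W\ge1,
\]
where $C$ depends only on $n$. These bounds concern the individual function $f$, whatever the reason why it has good approximations. A second theorem has the form used in \cite{my}, with one monotone inner function and any number $m+1\ge2n+1$ of terms. It preserves every rate $W^{-r}$ with $r<s$ once $m+1\ge2n(32n)^s$, and its constants are polynomial in $m$. The choice of inner functions is essential: for generic ones, even $f(x)=x_1$ has no outer function with an algebraic rate.

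The difficulty is that a continuous map from the cube to the line cannot be inverted. Each term of a superposition therefore returns meaningless values on part of the cube. Kolmogorov's iteration removes these values gradually, but each of its steps multiplies both the number of evaluations of $f$ and the number of digits to be read. For the first theorem, we make the meaningless values cancel exactly. For the second, we keep the iteration and perform each step with $2n$ evaluations, however many terms there are.

We build the inner functions in Section~\ref{sec:inner} and the outer functions in Section~\ref{sec:outer}. The main theorems follow in Section~\ref{sec:main}.

\section{Two constructions of the inner functions}\label{sec:inner}

Let $n\ge2$, and let $N\ge2n+1$ be the number of terms. Both constructions use the scales
\[
\rho=32n,\qquad D_k=16N\rho^{k+1},\qquad \delta_k=2^{-D_k},\qquad k\ge0.
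\]
These are powers of two with $\delta_{k+1}=\delta_k^\rho$. We shall absorb constants, without further comment, by means of
\[
(16N)^k\le\delta_k^{-1},\qquad 100\cdot12^nN\le\delta_1^{-1/4}.
\]
Vectors carry the maximum norm $|\cdot|$, and $\|\cdot\|$ is the supremum norm of a function on its domain. We write
\[
[y]_a^b=\max\{a,\min\{y,b\}\},\qquad \Lambda_P(t)=\dist(t,P\Z),
\]
and apply the former to vectors coordinatewise.

Each construction gives an interval $J$, $N$ signs $\varsigma_j=\pm1$, and functions $\xi_j^k:[0,1]^n\to J$ that are sums of univariate functions. They converge to functions $\xi_j$ as $k\to\infty$. For $\phi:J\to\R$, we set
\[
\KK_k\phi=\sum_j\varsigma_j\,\phi\circ\xi_j^k,\qquad \KK\phi=\sum_j\varsigma_j\,\phi\circ\xi_j .
\]

The first construction, the \textit{monotone system}, borrows its shifts and lacunary coefficients from Sprecher \cite{sprecher96}. Let $N=m+1$ with $m\ge2n$, and let $\gamma$ be the power of two with $8N\le\gamma<16N$. Let $S_k$ be the continuous staircase that equals $d$ on $[d,d+\delta_k-\delta_k/\gamma]$ for each $d\in\delta_k\Z$, and is linear on the remaining gaps. It has slopes $0$ and $\gamma$, maps $[0,2]$ to itself, and satisfies $|S_k(z)-z|\le\delta_k$. On $[0,2]$, define
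\begin{equation}\label{eq:psi}
\psi_0=0,\qquad \psi_k=\psi_{k-1}\circ S_k+\delta_k^2S_k=\sum_{\ell=1}^k\delta_\ell^2\,S_\ell\circ\cdots\circ S_k .
\end{equation}
These functions are nondecreasing, with values in $[0,1]$. For $0\le j\le m$, let
\[
a_k=\frac8\gamma\sum_{\ell=1}^k\delta_\ell,\qquad \lambda_{i,k}=\sum_{\ell=1}^k\delta_\ell^{4i},\qquad
\xi_j^k(x)=j+\sum_{i=1}^n\lambda_{i,k}\,\psi_k(x_i+ja_k).
\]
Note that $ja_k\le1$ and $\sum_i\lambda_{i,k}\le1/2$, so that $\xi_j^k(x)\in[j,j+1/2]$. We take $J=[0,N]$ and $\varsigma_j=1$.

Away from the gaps, triangle waves recover $x$ from $\xi_j^k(x)$. The function $\iota(t)=\sum_{j=1}^m[2t-2j+1]_0^1$ equals $j$ on $[j,j+1/2]$, and we define $X^k:J\to[0,1]^n$ by
\[
X^k_i(t)=\big[\Lambda_4(t\,\delta_k^{-4i-2})-a_k\iota(t)\big]_0^1,\qquad 1\le i\le n.
\]

\begin{proposition}[Decoding in the monotone system]\label{prop:decode}
Let $k\ge1$, $\delta=\delta_k$ and $\mu_j(z)=\gamma\delta^{-1}\Lambda_\delta(z+ja_k)$. For each $z$, at most one $j\in\{0,\ldots,m\}$ has $\mu_j(z)<3$. If $x\in[0,1]^n$ satisfies $\mu_j(x_i)\ge1$ for all $i$, then
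\[
|X^k(\xi_j^k(x))-x|\le2\delta .
\]
\end{proposition}

\begin{proof}
We have $ja_k\equiv8j\delta/\gamma$ modulo $\delta$. Since $8N\le\gamma$, these $N$ points are at least $8\delta/\gamma$ apart in $\R/\delta\Z$, which proves the first claim.

Under the second hypothesis, no $x_i+ja_k$ lies in a gap, so $d_i=S_k(x_i+ja_k)\in\delta\Z\cap[0,2]$. For $\ell<k$, the function $S_\ell$ has integer slopes, and its breakpoints and its values there lie in $\delta\Z$. It therefore maps $\delta\Z$ into itself, and $\psi_{k-1}(d_i)\in\delta_{k-1}^2\delta\Z\subset4\delta^2\Z$. Consequently,
\[
y_i:=\psi_k(x_i+ja_k)\in\delta^2(d_i+4\Z)\subset\delta^3\Z .
\]
Moreover, $\lambda_{i,k-1}\in\delta_{k-1}^{4n}\Z\subset\delta\Z$. Now multiply
\[
t=\xi_j^k(x)=j+\sum_{p=1}^n\lambda_{p,k-1}y_p+\sum_{p=1}^n\delta^{4p}y_p
\]
by $\delta^{-4i-2}$. The integer $j$, the first sum, and the terms $p<i$ of the second sum become multiples of $4$. The term $p=i$ becomes $d_i$ modulo $4$, and the terms $p>i$ contribute at most $2\delta^2\le\delta$. Thus $\Lambda_4(t\delta^{-4i-2})$ is within $\delta$ of $d_i$, and within $2\delta$ of $x_i+ja_k$. Finally, $\iota(t)=j$.
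\end{proof}

The second construction, the \textit{alternating system}, has $N=8^n$. It is built from plane curves $(\alpha,\beta)$ that, at each scale, run along the lines of a square grid, except for short excursions that record the value of the parameter. For $c\in\{0,1\}$ and $z\in[0,1]$, let
\[
\nu_{k,c}(z)=\Lambda_2(z/\delta_k-c),\qquad
\tau_{k,c}=\big[\tfrac52-4\nu_{k,c}\big]_0^1,\qquad
\chi_{k,c}=\big[\tfrac72-4\nu_{k,c}\big]_0^1 .
\]
Since $\nu_{k,0}+\nu_{k,1}=1$, we have $\tau_{k,0}+\tau_{k,1}=1$. Also, $\chi_{k,c}=1$ where $\tau_{k,c}>0$, and both functions vanish where $\nu_{k,c}\ge7/8$. Let $S_{k,c}$ be the continuous staircase that equals $d$ on $[d-7\delta_k/8,d+7\delta_k/8]$ for each $d\in\delta_k(c+2\Z)$, and is linear on the gaps. It has slopes $0$ and $8$, fixes $0$ and $1$, and satisfies $|S_{k,c}(z)-z|\le\delta_k$. Starting from $\alpha^0_{i,c}=\beta_c^0=0$, define on $[0,1]$
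\begin{equation}\label{eq:alphabeta}
\begin{aligned}
\alpha^k_{i,c}&=\alpha^{k-1}_{i,c}\circ S_{k,c}+\delta_k^2\min\{\chi_{k,c},\,\delta_k^{2i}(2+S_{k,c})\},\qquad 1\le i\le n,\\
\beta^k_c&=\beta^{k-1}_c\circ S_{k,c}+\delta_k^{2n+4}\tau_{k,c}.
\end{aligned}
\end{equation}
The terms are indexed by triples $j=(\mathbf c,\mathbf p,\mathbf q)$ of vectors in $\{0,1\}^n$, with
\[
\xi_j^k(x)=\sum_{i=1}^n\big(p_i\,\alpha^k_{i,c_i}(x_i)+q_i\,\beta^k_{c_i}(x_i)\big),\qquad \varsigma_j=(-1)^{\sum_i(p_i+q_i)},\qquad J=[0,1].
\]

\begin{proposition}[Dichotomy in the alternating system]\label{prop:dichotomy}
Let $k\ge1$, $\delta=\delta_k$, $1\le i\le n$, $c\in\{0,1\}$ and $z\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\tau_{k,c}(z)=0$, then $\alpha^k_{i,c}(z)$ or $\beta^k_c(z)$ belongs to $\delta^2\Z$.
\item[(b)] If $\tau_{k,c}(z)>0$, then $d=S_{k,c}(z)\in\delta\Z$ and, modulo $\delta^2$,
\[
\alpha^k_{i,c}(z)\equiv\delta^{2i+2}(2+d),\qquad \beta^k_c(z)\equiv\delta^{2n+4}\tau_{k,c}(z).
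\]
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on $k$. Suppose first that $\nu_{k,c}(z)\le7/8$, so that $d=S_{k,c}(z)\in\delta\Z$. For $\ell<k$, the functions $S_{\ell,c}$, $\tau_{\ell,c}$ and $\chi_{\ell,c}$ map points of $\delta\Z$ to points of $\delta\Z$. Unrolling \eqref{eq:alphabeta} gives
\[
\alpha^{k-1}_{i,c}(d),\ \beta^{k-1}_c(d)\in\delta_{k-1}^{2n+4}\delta\Z\subset\delta^2\Z .
\]
If $\tau_{k,c}(z)=0$, it follows that $\beta^k_c(z)\in\delta^2\Z$. If $\tau_{k,c}(z)>0$, then $\chi_{k,c}(z)=1$, the minimum in \eqref{eq:alphabeta} equals its second argument, and (b) follows.

Suppose now that $\nu_{k,c}(z)>7/8$. Then $\tau_{k,c}(z)=\chi_{k,c}(z)=0$, so $(\alpha^k_{i,c},\beta^k_c)(z)$ is a point of the curve $(\alpha^{k-1}_{i,c},\beta^{k-1}_c)$. For $k=1$, it is the origin. For $k>1$, either case of the induction hypothesis puts one of its coordinates in $\delta_{k-1}^{2n+3}\Z\subset\delta^2\Z$.
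\end{proof}

\begin{proposition}[Convergence and regularity of the inner functions]\label{prop:limit}
The functions $\psi_k$, $\alpha^k_{i,c}$ and $\beta^k_c$ converge uniformly to functions $\psi$, $\alpha_{i,c}$ and $\beta_c$ that are H\"older continuous with every exponent less than one. In both systems, for $k\ge1$,
\begin{equation}\label{eq:xi}
\Lip\xi^k_j\le\delta_k^{-1},\qquad \|\xi_j-\xi_j^k\|\le\delta_{k+1}^{3/4}.
\end{equation}
\end{proposition}

\begin{proof}
Equation~\eqref{eq:psi} gives $\Lip\psi_k\le\gamma^k$, and then $\|\psi_{k+1}-\psi_k\|\le\gamma^k\delta_{k+1}+2\delta_{k+1}^2\le2\gamma^k\delta_{k+1}$. Summing, $\|\psi-\psi_k\|\le4\gamma^k\delta_{k+1}$. The limits $a=\lim a_k$ and $\lambda_i=\lim\lambda_{i,k}$ satisfy $m(a-a_k)\le2\delta_{k+1}$ and $\sum_i(\lambda_i-\lambda_{i,k})\le\delta_{k+1}$. Hence
\[
\|\xi_j-\xi_j^k\|\le\delta_{k+1}+\tfrac12(4+2)\gamma^k\delta_{k+1}\le4\gamma^k\delta_{k+1}.
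\]
The terms added in \eqref{eq:alphabeta} are $1$-Lipschitz and at most $\delta_k^2$. In the same way, $\alpha^k_{i,c}$ and $\beta^k_c$ are therefore $8^k$-Lipschitz and within $4\cdot8^k\delta_{k+1}$ of their limits.

In both systems, we obtain $\Lip\xi_j^k\le(16N)^k$ and $\|\xi_j-\xi_j^k\|\le4(16N)^k\delta_{k+1}$, which imply \eqref{eq:xi}. If $\delta_{k+1}<|z-z'|\le\delta_k$, each limit function varies by at most $9(16N)^k|z-z'|$ between $z$ and $z'$. Since $(16N)^k\delta_k^\theta$ is bounded for every $\theta>0$, the H\"older continuity follows.
\end{proof}

\section{Construction of the outer function from deep ReLU networks}\label{sec:outer}

In a \textit{network}, each unit applies $\sigma(y)=\max\{y,0\}$ or the identity to an affine function of the inputs and of earlier units. The \textit{size} is the number of weights, biases included, so sizes add when networks are connected.\footnote{Connections may skip layers, as in \cite{my,yar17}. Hidden identity units can be removed with $y=\sigma(y)-\sigma(-y)$, which multiplies the size by at most four.} Maxima, minima and $[y]_a^b$ have bounded size. We identify a network with the function that it computes on the domain under consideration. For a continuous function $g$ on a cube or a compact interval, and a real number $W\ge1$, let
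\[
E_W(g)=\inf\{\|g-F\|:\ F\text{ is a network},\ \size F\le W,\ \Lip F\le2^W\}.
\]
Then $E_W(g)\le\|g\|$, and $E_W(g)$ decreases to $0$ by universal approximation. In this section, the constants in $\OO(\cdot)$ are absolute.

Our building blocks are those of Telgarsky \cite{telgarsky} and Yarotsky \cite{yar17}.

\begin{proposition}[Periodic functions and products]\label{prop:blocks}
Let $b\ge1$ and $M\ge2$ be integers.
\begin{enumerate}
\item[(a)] A continuous, $P$-periodic, piecewise linear function $g$ with breakpoints in $(P/M)\Z$ is, on any interval of length at most $2^bP$, a network of size $\OO(Mb)$.
\item[(b)] There is a $4^{M-1}$-Lipschitz network $[-1,1]^M\to[-1,1]$ of size $\OO(Mb)$ that differs from the product of its inputs by at most $M4^{-b}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On such an interval, $\Lambda_{2^bP}$ has at most three linear pieces. Applying $\Lambda_P=\min\{\Lambda_{2P},P-\Lambda_{2P}\}$ repeatedly gives size $\OO(b)$ for $\Lambda_P$. In general,
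\[
g(t)=\sum_{\ell=0}^{M-1}g(\ell P/M)\,\sigma\big(1-\tfrac MP\Lambda_P(t-\ell P/M)\big).
\]
(b) The piecewise linear interpolant $v$ of $y^2$ on $2^b$ equal subintervals of $[0,1]$ is $2$-Lipschitz, has error at most $4^{-b-1}$, and is a network of size $\OO(b)$ \cite[Prop.~2]{yar17}. The network $[v(|y+y'|/2)-v(|y-y'|/2)]_{-1}^1$ is $4$-Lipschitz and within $4^{-b}$ of $yy'$. We use it $M-1$ times.
\end{proof}

The next result shows that known error bounds with unrestricted weights are also bounds on $E_W$. Shifted grids are used in a similar way in \cite{yar18,lu}.

\begin{proposition}[Networks with unrestricted Lipschitz constants]\label{prop:harmless}
Let $f:[0,1]^n\to[-1,1]$ have modulus of continuity $\omega_f$, and let $F$ be any network of size $W$. Then $E_{W'}(f)\le\|f-F\|+\omega_f(2^{-W})$ for some $W'=\OO(n^3W)$.
\end{proposition}

\begin{proof}
Let $h=2^{-W}/(4n+4)$ and $Z_j=2^{-W}\Z+4jh$, for $0\le j\le n$. Let $R_j(z)$ be the midpoint of the component of $\R\setminus Z_j$ containing $z$ when $\dist(z,Z_j)\ge h$, and interpolate linearly elsewhere. With $R_j$ acting coordinatewise, set
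\[
F_j(x)=\big[F([R_j(x)]_0^1)\big]_{-1}^1,\qquad H_j(x)=\big[\tfrac2h\min_i\dist(x_i,Z_j)-3\big]_{-1}^1,\qquad G=\max_j\min\{F_j,H_j\}.
\]
Each $F_j$ is within $\|f-F\|+\omega_f(2^{-W})$ of $f$. Each coordinate $x_i$ is closer than $2h$ to at most one $Z_j$, so $H_j(x)=1$ for some $j$. Thus $\min_jF_j\le G\le\max_jF_j$. Since $F_j$ is locally constant where $H_j>-1$, and $\min\{F_j,H_j\}=-1$ elsewhere, $G$ is $(2/h)$-Lipschitz. Its size is $\OO(n^3W)$ by Proposition~\ref{prop:blocks}(a).
\end{proof}

Our inner functions have exponentially accurate networks, like the self-similar functions of \cite{daubechies}. Indeed, by Proposition~\ref{prop:blocks}(a), $S_\ell$ has size $\OO(ND_\ell)$, while $S_{\ell,c}$, $\tau_{\ell,c}$ and $\chi_{\ell,c}$ have size $\OO(D_\ell)$. Since $\sum_{\ell\le k}D_\ell\le2D_k$, both systems satisfy
\begin{equation}\label{eq:xisize}
\sum_j\size\xi_j^k\le AD_k,\qquad A=c_0N^3.
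\end{equation}
Here $c_0\ge1$ is an absolute constant, taken large enough for Proposition~\ref{prop:step} as well. The following bound is the argument of Montanelli and Yang \cite{my}, applied to our inner functions.

\begin{proposition}[From the outer function to the superposition]\label{prop:direct}
In both systems, every continuous $\phi:J\to\R$ satisfies
\[
E_{2AD_1W}(\KK\phi)\le NE_W(\phi)+2^{-W},\qquad W\ge1.
\]
\end{proposition}

\begin{proof}
Let $\size\Phi\le W$ and $\Lip\Phi\le2^W$. Take the least $k\ge1$ with $D_k\ge W$, so that $D_k\le D_1W$. By \eqref{eq:xi},
\[
\|\KK\phi-\KK_k\Phi\|\le N\|\phi-\Phi\|+N2^W\delta_k^3\le N\|\phi-\Phi\|+2^{-W}.
\]
The network $\KK_k\Phi$ has size at most $NW+AD_k+N+1$ and Lipschitz constant at most $N2^{W+D_k}$.
\end{proof}

The converse rests on a correction step, which splits a network $u$ into a superposition, a smaller network, and a tiny error. We write $\|u\|_{\Lip}=\|u\|+\Lip u$, and
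\[
\eta=2n/N\ \text{ in the monotone system},\qquad \eta=0\ \text{ in the alternating system}.
\]

\begin{proposition}[One correction step]\label{prop:step}
Let $k\ge1$, and let $u$ be a network on $[0,1]^n$ with $\|u\|_{\Lip}\le\delta_k^{-1/2}$. In both systems, there are networks $T_ku$ on $J$ and $Q_ku$ on $[0,1]^n$ such that
\begin{gather}
\|u-Q_ku-\KK_kT_ku\|\le\delta_k^{1/4},\label{eq:err}\\
\|T_ku\|\le N\|u\|,\qquad \|Q_ku\|\le\eta\|u\|,\label{eq:sup}\\
\size T_ku\le\size u+AD_k,\qquad \size Q_ku\le2n\size u+AD_k,\label{eq:size}\\
\|T_ku\|_{\Lip}\le\delta_{k+1}^{-1/4},\qquad \|Q_ku\|_{\Lip}\le\delta_{k+1}^{-1/4}.\label{eq:lip}
\end{gather}
\end{proposition}

\begin{proof}[Proof for the monotone system]
Write $\delta=\delta_k$ and $Y_j=X^k\circ\xi_j^k$. We take $T_ku=N^{-1}u\circ X^k$, so that
\[
u(x)-\KK_kT_ku(x)=\frac1N\sum_{j=0}^m\big(u(x)-u(Y_j(x))\big).
\]
By Proposition~\ref{prop:decode}, at most $n$ of these terms are large. We shall select them continuously in $x$. For $0\le\theta\le1$, let
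\[
V_j(x,\theta)=[Y_j(x)-x]_{-\theta}^{\theta}.
\]
The point $x+V_j(x,\theta)$ lies coordinatewise between $x$ and $Y_j(x)$. It equals $x$ for $\theta=0$ and $Y_j(x)$ for $\theta=1$. With $\mu_j$ as in Proposition~\ref{prop:decode}, set
\[
b_j=[2-\mu_j]_0^1,\qquad \tilde b_j=[3-\mu_j]_0^1,\qquad \theta_{j,0}=0,\qquad \theta_{j,i}=\max\{\theta_{j,i-1},b_j(x_i)\},
\]
and, for $1\le i\le n$,
\[
P_i^-(x)=x+\sum_jV_j\big(x,\min\{\theta_{j,i-1},\tilde b_j(x_i)\}\big),\qquad
P_i^+(x)=x+\sum_jV_j\big(x,\min\{\theta_{j,i},\tilde b_j(x_i)\}\big).
\]
At most one $j$ has $\tilde b_j(x_i)>0$, so these points lie in the cube. We define
\[
Q_ku=\frac1N\sum_{i=1}^n\big(u\circ P_i^--u\circ P_i^+\big).
\]
The bounds \eqref{eq:sup} are immediate. We claim that
\[
u(P_i^-(x))-u(P_i^+(x))=\sum_j\Big(u\big(x+V_j(x,\theta_{j,i-1})\big)-u\big(x+V_j(x,\theta_{j,i})\big)\Big).
\]
If all $b_j(x_i)$ vanish, then $\theta_{j,i}=\theta_{j,i-1}$ for all $j$, and both sides are zero. Otherwise, exactly one $j$ has $b_j(x_i)>0$. It has $\tilde b_j(x_i)=1$, and both sides reduce to its term. Summing over $i$, the right-hand side telescopes, and we find
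\[
(u-Q_ku-\KK_kT_ku)(x)=\frac1N\sum_j\Big(u\big(x+V_j(x,\theta_{j,n})\big)-u(Y_j(x))\Big).
\]
The terms with $\theta_{j,n}=1$ vanish. For the others, $\mu_j(x_i)>1$ for all $i$, so $|Y_j(x)-x|\le2\delta$ by Proposition~\ref{prop:decode}. Each such term is then at most $2\delta\Lip u\le2\delta^{1/2}$ in absolute value. This proves \eqref{eq:err}.

By Proposition~\ref{prop:blocks}(a), $X^k$ has size $\OO(n^2D_k+N)$, and each $\mu_j$ has size $\OO(D_k)$. Thus all the points $P_i^\pm$ are computed together with size $\OO(N^3D_k)$, which gives \eqref{eq:size}. Finally, $\Lip X^k\le\delta^{-4n-3}$, $\Lip Y_j\le\delta^{-4n-4}$ and $\Lip P_i^\pm\le\delta^{-4n-5}$. Both norms in \eqref{eq:lip} are therefore at most $\delta^{-4n-6}\le\delta^{-8n}=\delta_{k+1}^{-1/4}$.
\end{proof}

\begin{proof}[Proof for the alternating system]
Write $\delta=\delta_k$ and take $Q_ku=0$. Let $P=2^{n+1}$, which divides $\delta^{-1}$, and let $z_i(t)=\Lambda_P(t\delta^{-2i-2})$ for $1\le i\le n+1$. The function
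\begin{equation}\label{eq:g}
g=\frac{n^n}{n!}\;u\big([z_1-2]_0^1,\ldots,[z_n-2]_0^1\big)\;\big[\min_{i\le n}z_i-1\big]_0^1\;\big([z_{n+1}/n]_0^1\big)^n
\end{equation}
is $\delta^2$-periodic. Fix $x$ and $\mathbf c$, and abbreviate $\alpha_i=\alpha^k_{i,c_i}(x_i)$, $\beta_i=\beta^k_{c_i}(x_i)$ and $\tau_i=\tau_{k,c_i}(x_i)$. The contribution of $\mathbf c$ to $\KK_kg(x)$ is the mixed difference
\[
G_{\mathbf c}=\sum_{\mathbf p,\mathbf q}(-1)^{\sum_i(p_i+q_i)}\,g\Big(\sum_i(p_i\alpha_i+q_i\beta_i)\Big).
\]
We claim that
\begin{equation}\label{eq:Gc}
|G_{\mathbf c}-u(x)\,\tau_1\cdots\tau_n|\le2\cdot6^n\delta^{1/2}.
\end{equation}

If some $\tau_i$ is zero, then $\alpha_i$ or $\beta_i$ is a period of $g$, by Proposition~\ref{prop:dichotomy}(a). The terms cancel in pairs when we flip $p_i$ or $q_i$, respectively, and $G_{\mathbf c}=0$.

If all $\tau_i$ are positive, Proposition~\ref{prop:dichotomy}(b) shows that the argument of $g$ is congruent, modulo $\delta^2$, to
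\[
t=\sum_{\ell=1}^np_\ell\,\delta^{2\ell+2}(2+d_\ell)+\delta^{2n+4}\sum_{\ell=1}^nq_\ell\tau_\ell,
\]
where $d_\ell\in\delta\Z\cap[0,1]$ and $|d_\ell-x_\ell|\le\delta$. After multiplication by $\delta^{-2i-2}$, the terms $\ell<i$ of the first sum lie in $\delta^{-1}\Z\subset P\Z$. For $i\le n$, the terms $\ell>i$ and the second sum together contribute between $0$ and $4n\delta^2\le\delta$. Since $P/2\ge\max\{4,n\}$, we get
\[
z_i(t)\in p_i(2+d_i)+[0,\delta]\quad(1\le i\le n),\qquad z_{n+1}(t)=\sum_\ell q_\ell\tau_\ell .
\]
Hence $g(t)=0$ unless all $p_i$ equal $1$. In that case, $g(t)=u(y)(\sum_\ell q_\ell\tau_\ell)^n/n!$ for some point $y$ with $|y-x|\le2\delta$, so that $|u(y)-u(x)|\le2\delta^{1/2}$. Now \eqref{eq:Gc} follows from $n^n/n!\le3^n$ and the polarization identity
\[
\sum_{\mathbf q\in\{0,1\}^n}(-1)^{n+\sum_\ell q_\ell}\Big(\sum_\ell q_\ell\tau_\ell\Big)^n=n!\,\tau_1\cdots\tau_n .
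\]
The products $\tau_1\cdots\tau_n$ add up to $1$ as $\mathbf c$ varies, so $\|\KK_kg-u\|\le2\cdot12^n\delta^{1/2}$.

It remains to replace $g$ by a network, and we may assume $u\ne0$. By \eqref{eq:g}, $g$ is $\|u\|n^n/n!$ times a product of $n+2$ networks with values in $[-1,1]$. We obtain $T_ku$ by computing this product with Proposition~\ref{prop:blocks}(b), for $b=D_k$. Then $\|T_ku-g\|\le3^n(n+2)\delta^2\|u\|\le\delta$, and \eqref{eq:err} holds because $2\cdot12^n\delta^{1/2}+N\delta\le\delta^{1/4}$. Furthermore,
\[
\|T_ku\|\le3^n\|u\|,\qquad \size T_ku\le\size u+\OO(n^2D_k),\qquad \Lip T_ku\le3^n4^{n+1}\delta^{-2n-4}\|u\|_{\Lip},
\]
which give \eqref{eq:sup}--\eqref{eq:lip}.
\end{proof}

We now iterate the correction step. As in Bernstein's inverse theorems \cite[Ch.~7]{devore}, we feed in $f$ as a telescoping series of near-best approximations. The tiny error in \eqref{eq:err} must be fed back too, since we want an exact identity. Its network contains $N$ copies of $u$, so doing this at once would waste the factor $2n$ in \eqref{eq:size}. We postpone it for a few steps, until the size budget has grown enough.

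\begin{proposition}[Construction of the outer function]\label{prop:inverse}
Let $f:[0,1]^n\to[-1,1]$ be continuous, and let $\EE(W)=E_W(f)+2^{-W}$. In both systems, there is a continuous $\phi:J\to\R$ with $f=\KK\phi$, $\|\phi\|\le5N/(1-\eta)$ and
\[
E_{AD_1\rho^K}(\phi)\le\frac{10N}{1-\eta}\sum_{k=0}^K\eta^{K-k}\,\EE(\rho^k)
\]
for all integers $K\ge0$, where $0^0=1$.
\end{proposition}

\begin{proof}
\textit{Approximations of $f$.} Let $W_k=D_k/4$ and $f_0=0$. For $k\ge1$, we keep $f_k=f_{k-1}$ if $\|f-f_{k-1}\|\le2\EE(W_k)$. Otherwise, we choose a network $f_k$ with size at most $W_k$, Lipschitz constant at most $2^{W_k}=\delta_k^{-1/4}$, and error at most $\EE(W_k)$. The errors $\epsilon_k=\|f-f_k\|$ satisfy $\epsilon_0\le1$ and $\epsilon_k\le2\EE(W_k)$ for $k\ge1$, and they are at least halved at each change. Hence $\|f_k-f_{k-1}\|\le3(\epsilon_{k-1}-\epsilon_k)$, and
\begin{equation}\label{eq:tail}
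\sum_{k>K}\|f_k-f_{k-1}\|\le3\epsilon_K .
\end{equation}

\textit{The recursion.} Let $L$ be the least positive integer with $\rho^L\ge16N$. For $k\ge1$, define the networks
\begin{align*}
u_k&=f_k-f_{k-1}+Q_{k-1}u_{k-1}+\Delta_{k-L},\\
\Phi_k&=T_1u_1+\cdots+T_ku_k,\\
\Delta_k&=u_k-Q_ku_k-\KK_k\Phi_k+\KK_{k-1}\Phi_{k-1},
\end{align*}
where all terms with a nonpositive index are zero. We show by induction that
\begin{equation}\label{eq:indu}
\|u_k\|_{\Lip}\le\delta_k^{-1/2},\qquad \size u_k\le AD_k,
\end{equation}
so that Proposition~\ref{prop:step} applies to $u_k$, and that
\begin{equation}\label{eq:indD}
\|\Delta_k\|\le2\delta_k^{1/4},\qquad \|\Delta_k\|_{\Lip}\le\tfrac13\delta_{k+1}^{-1/2},\qquad \size\Delta_k\le8NAD_k .
\end{equation}
Assume both for all smaller indices. Then
\begin{align*}
\|u_k\|_{\Lip}&\le(3+2\delta_k^{-1/4})+\delta_k^{-1/4}+\tfrac13\delta_k^{-1/2}\le\delta_k^{-1/2},\\
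\size u_k&\le\tfrac12D_k+(2n+1)AD_k\rho^{-1}+8NAD_k\rho^{-L}+5\le AD_k,
\end{align*}
which is \eqref{eq:indu}. Summing \eqref{eq:size} and \eqref{eq:lip} over the first $k$ steps gives
\begin{equation}\label{eq:Phi}
\size\Phi_k\le3AD_k,\qquad \|\Phi_k\|_{\Lip}\le2\delta_{k+1}^{-1/4}.
\end{equation}
Since $\Delta_k=(u_k-Q_ku_k-\KK_kT_ku_k)-(\KK_k-\KK_{k-1})\Phi_{k-1}$, Equations~\eqref{eq:xi} and \eqref{eq:err} yield
\[
\|\Delta_k\|\le\delta_k^{1/4}+N\cdot2\delta_k^{-1/4}\cdot2\delta_k^{3/4}\le2\delta_k^{1/4}.
\]
From the definition of $\Delta_k$, together with \eqref{eq:xi}, \eqref{eq:xisize} and \eqref{eq:Phi},
\begin{align*}
\|\Delta_k\|_{\Lip}&\le\delta_k^{-1/2}+\delta_{k+1}^{-1/4}+4N\delta_k^{-1}\delta_{k+1}^{-1/4}\le\tfrac13\delta_{k+1}^{-1/2},\\
\size\Delta_k&\le AD_k+(2n+1)AD_k+2(1+3N)AD_k+2N+3\le8NAD_k .
\end{align*}
This proves \eqref{eq:indD} and completes the induction.

\textit{Convergence.} By \eqref{eq:sup},
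\[
\|u_k\|\le\eta\|u_{k-1}\|+\|f_k-f_{k-1}\|+\|\Delta_{k-L}\| .
\]
The last two terms are summable and $\eta<1$, so the tails $U_K=\sum_{k>K}\|u_k\|$ are finite. Since $\rho^{L-1}<16N$, every $k\ge1$ with $k>K-L$ has $W_k=4N\rho^{k+1}\ge\rho^K$. As $\delta_k^{1/4}=2^{-W_k}$, it follows that $\sum_{k>K-L}\|\Delta_k\|\le4\cdot2^{-\rho^K}$. With \eqref{eq:tail}, we obtain
\[
U_0\le\frac5{1-\eta}\le\frac{10\,\EE(1)}{1-\eta},\qquad U_K\le\eta U_{K-1}+10\,\EE(\rho^K)\quad(K\ge1).
\]
By \eqref{eq:sup}, $\Phi_K$ converges uniformly to a continuous function $\phi$, and $\|\phi-\Phi_K\|\le NU_K$. By \eqref{eq:Phi}, $\Phi_K$ is admissible in the definition of $E_W(\phi)$ for $W=AD_{K+1}=AD_1\rho^K$. Solving the recurrence for $U_K$ gives the stated bounds.

Finally, summing the definitions of $\Delta_k$ and $u_k$ gives
\[
\KK_K\Phi_K=\sum_{k=1}^K(u_k-Q_ku_k-\Delta_k)=f_K-Q_Ku_K-\sum_{K-L<k\le K}\Delta_k .
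\]
As $K\to\infty$, the left-hand side tends to $\KK\phi$ and the right-hand side to $f$.
\end{proof}

\section{Main theorems}\label{sec:main}

We now combine the two directions. In both theorems, $N$ is the number of terms and $C=AD_2$, which is at most an absolute constant times $N^7$.

\begin{theorem}[Superposition theorem that preserves network size]\label{thm:A}
Let $n\ge2$ and $N=8^n$. There are signs $\varsigma_j=\pm1$ and inner functions $\psi_{i,j}:[0,1]\to[0,1/n]$, H\"older continuous with every exponent less than one, with the following property. For every continuous $f:[0,1]^n\to[-1,1]$, there is a continuous $\phi:[0,1]\to\R$ such that
\begin{equation}\label{eq:A}
f(x_1,\ldots,x_n)=\sum_{j=1}^N\varsigma_j\,\phi\Big(\sum_{i=1}^n\psi_{i,j}(x_i)\Big)
\end{equation}
and
\[
E_{CW}(\phi)\le10N\big(E_W(f)+2^{-W}\big),\qquad W\ge1.
\]
Conversely, every continuous $\phi$ that satisfies \eqref{eq:A} has $E_{CW}(f)\le NE_W(\phi)+2^{-W}$ for all $W\ge1$.
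\end{theorem}

\begin{proof}
We use the alternating system, with $\psi_{i,j}=p_i\alpha_{i,c_i}+q_i\beta_{c_i}$ for $j=(\mathbf c,\mathbf p,\mathbf q)$. The regularity is Proposition~\ref{prop:limit}, and the converse is Proposition~\ref{prop:direct}. Let $\phi$ be given by Proposition~\ref{prop:inverse}, and let $K\ge0$ be least with $\rho^K\ge W$. Then $AD_1\rho^K\le CW$ and, since $\eta=0$, we have $E_{CW}(\phi)\le10N\EE(\rho^K)\le10N\EE(W)$.
\end{proof}

Thus logarithmic, algebraic and exponential rates all pass from $f$ to $\phi$ and back, the last with a different constant in the exponent. To follow the dependence on $n$, we need fewer terms. The next theorem has the form of \cite[Thm.~2.1]{my}, with the outer functions placed side by side as in \cite[Thm.~2.14]{braun}.

\begin{theorem}[Superposition theorem with polynomial constants]\label{thm:B}
Let $n\ge2$, $m\ge2n$, $N=m+1$ and $\rho=32n$. There are numbers $a,\lambda_1,\ldots,\lambda_n>0$ and a nondecreasing inner function $\psi:[0,2]\to[0,1]$, H\"older continuous with every exponent less than one, with the following property. For every continuous $f:[0,1]^n\to[-1,1]$, there is a continuous $\phi:[0,N]\to\R$ with $\|\phi\|\le5N^2$ such that
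\begin{equation}\label{eq:B}
f(x_1,\ldots,x_n)=\sum_{j=0}^m\phi\Big(j+\sum_{i=1}^n\lambda_i\psi(x_i+ja)\Big)
\end{equation}
and, for all integers $K\ge0$,
\begin{equation}\label{eq:Bbound}
E_{C\rho^K}(\phi)\le10N^2\sum_{k=0}^K\Big(\frac{2n}{N}\Big)^{K-k}\big(E_{\rho^k}(f)+2^{-\rho^k}\big).
\end{equation}
Conversely, every continuous $\phi$ that satisfies \eqref{eq:B} has $E_{CW}(f)\le NE_W(\phi)+2^{-W}$ for all $W\ge1$.
\end{theorem}

\begin{proof}
We apply Propositions~\ref{prop:limit}, \ref{prop:direct} and \ref{prop:inverse} to the monotone system, for which $1/(1-\eta)\le N$.
\end{proof}

\begin{corollary}[Preservation of algebraic rates]\label{cor:rates}
Let $0<r<s$, $N=m+1\ge2n(32n)^s$ and $M\ge1$, and let $f:[0,1]^n\to[-1,1]$ be continuous. If $E_W(f)\le MW^{-r}$ for all $W\ge1$, then $f$ has an outer function in \eqref{eq:B} with
\[
E_W(\phi)\le c(r,s)\,N^{2+8r}MW^{-r},\qquad W\ge1.
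\]
Conversely, if some outer function of $f$ has $E_W(\phi)\le MW^{-r}$ for all $W\ge1$, then $E_W(f)$ obeys the displayed bound.
\end{corollary}

\begin{proof}
We have $2n/N\le\rho^{-s}$ and $2^{-W}\le c(r)W^{-r}$. The sum in \eqref{eq:Bbound} is therefore at most $(1+c(r))M\rho^{-rK}/(1-2^{r-s})$. For $W\ge C$, we choose $K$ with $C\rho^K\le W<C\rho^{K+1}$, so that $\rho^{-rK}\le(C\rho/W)^r$, and note that $C\rho$ is at most an absolute constant times $N^8$. For $W<C$, we use $\|\phi\|\le5N^2$. The converse follows from the last assertion of Theorem~\ref{thm:B} for $W\ge C$, and from $\|f\|\le1$ for $W<C$.
\end{proof}

Let us call a sequence of functions $(g_n)$ \textit{tractable} if there are $M,r>0$ such that $E_W(g_n)\le Mn^MW^{-r}$ for all $n$ and $W$. In other words, accuracy $\epsilon$ is reached with size polynomial in $n$ and $1/\epsilon$. Since $r$ may always be decreased, Corollary~\ref{cor:rates} gives the following.

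\begin{corollary}[The curse of dimensionality is decided by the outer function]\label{cor:curse}
Fix any $s>0$, and use $\lceil2n(32n)^s\rceil$ terms in \eqref{eq:B}. A sequence of continuous functions $f_n:[0,1]^n\to[-1,1]$ is tractable if and only if it has a tractable sequence of outer functions.
\end{corollary}

Through Proposition~\ref{prop:harmless}, known error bounds for $f$ now become bounds for $\phi$. We give three examples.
\begin{itemize}
\item Lipschitz functions have the optimal rate $W^{-2/n}$ \cite{yar18}. By Corollary~\ref{cor:rates} with $s=3/n$, their outer functions have the same rate, already with $2n+\OO(\log n)$ terms. An exact superposition with a continuous inner function therefore does reach the optimal rate, which was left in doubt in \cite{sh}.
\item Functions with Barron norm at most one are Lipschitz, and are approximated uniformly within $\OO(\sqrt{n/U})$ by $U$ ReLU units \cite{barron,cpv}. With $64n^2$ terms, their outer functions satisfy $E_W(\phi)\le n^{\OO(1)}W^{-1/2}$.
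\item Polynomials and continuous piecewise linear functions have outer functions in \eqref{eq:A} that are approximated to accuracy $\epsilon$ with $\OO(\log(1/\epsilon))$ weights.
\end{itemize}

We close this section by showing that these properties are exceptional. Fix rationally independent $\lambda_1,\ldots,\lambda_n>0$ with sum $1$. Let $\mathcal X$ be the complete metric space of tuples $(\psi_0,\ldots,\psi_{2n})$ of continuous nondecreasing maps of $[0,1]$ onto itself. Kahane \cite{kahane} proved that, for a residual set of tuples, every continuous $f$ equals $\sum_j\phi(\sum_i\lambda_i\psi_j(x_i))$ for some continuous $\phi$.

\begin{proposition}[Generic inner functions preserve no rate]
Let $\omega(W)>0$ tend to zero as $W\to\infty$. For a residual set of tuples in $\mathcal X$, the function $f(x)=x_1$ has no outer function with $E_W(\phi)=\OO(\omega(W))$.
\end{proposition}

\begin{proof}
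For an integer $M$, let $B_M$ be the set of $\phi\in C([0,1])$ with $\|\phi\|\le M$ and $E_W(\phi)\le M\omega(W)$ for all integers $W\ge1$. This set is closed, and it is equicontinuous because $|\phi(t)-\phi(t')|\le2M\omega(W)+2^W|t-t'|$. It is thus compact, so the tuples for which $f$ has an outer function in $B_M$ form a closed set. This set contains no tuple whose members all vanish near $0$, since $f$ is not constant near the origin. Such tuples are dense, so the set is nowhere dense. We conclude by taking the union over $M$.
\end{proof}

\section{Discussion}

We have shown that the strategy of Montanelli and Yang is complete once the inner functions are well chosen. Whenever a function has efficient deep ReLU approximations, it also has efficient ones obtained by approximating the univariate functions in an exact superposition. Measured by network size, the objection of Girosi and Poggio is correct for generic inner functions and fails for ours. Our results do not describe the class $K_C$ itself, which is tied to K\"oppen's inner function and to one particular iteration.

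The proofs use the networks that approximate $f$ only through their sizes and Lipschitz constants. Theorems~\ref{thm:A} and \ref{thm:B} therefore remain true if networks may contain sigmoid, tanh or other units in addition to ReLU units. The outer function is explicit once these networks are given, but it depends on them, and hence nonlinearly on $f$.

The main question that we leave open concerns the number of terms. Theorem~\ref{thm:A} uses $8^n$ of them, and Theorem~\ref{thm:B} with the classical $2n+1$ terms preserves only the rates below $\log(1+1/(2n))/\log(32n)$. We do not know whether one system with polynomially many terms can preserve all algebraic rates at once.

\end{document}
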